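\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,booktabs,hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\lmax}{\overline{\lambda}}
\newcommand{\tb}{\overline{\tau}}
\renewcommand{\hat}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title[A short proof of the risk bound for likelihood models]{A short proof of the risk bound for overparameterized likelihood models: \\ regressing a constant on the scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the asymptotic variance and risk bounds of Nakada and Imaizumi for penalized maximum likelihood with $p/n\to\gamma\in(0,\infty)$. The original argument combines an extended Marchenko--Pastur law, empirical process theory, and an assumption that certain cross terms vanish. We use none of these. The principal part of the error is the coefficient vector in a ridge regression of the constant $1$ on the scores. Two scalar identities for this regression, evaluated by leaving out one observation, give the regularized bound and both sides of the double descent curve. The bounds hold almost surely, with smaller constants and under fewer assumptions.
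\end{abstract}

\maketitle

\section{Introduction}

Let $z_1,\dots,z_n$ be independent observations from a density $f_{\theta^*}$ in a family $\{f_\theta:\theta\in\Theta\subset\R^p\}$. We study the estimator
\begin{align}
\hat\theta=\argmin_{\theta\in\Theta}\ M_n(\theta)+\frac{\tau}{2}\|\theta\|^2,\qquad M_n(\theta)=-\frac1n\sum_{i=1}^n\log f_\theta(z_i), \label{def:est}
\end{align}
when $p/n\to\gamma\in(0,\infty)$ and the penalty $\tau>0$ tends to a limit $\tb\ge0$. The error is measured in the norm defined by the Fisher information matrix $F$.

For linear regression this regime is well understood. Dobriban and Wager \cite{DW} computed the limiting risk of ridge regression. Hastie et al.\ \cite{HMRT} treated a vanishing penalty, where the risk follows the \textit{double descent} curve of \cite{BHMM}. Nakada and Imaizumi \cite{NI} proved that curves of the same kind bound the risk of \eqref{def:est} for models that need not be linear in any features. To our knowledge, theirs is the only proof of this result. Our purpose is to give a simpler one.

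\subsection{Result Overview}
Write $\theta^*-\hat\theta=V+B$ for the decomposition into variance and bias used in \cite{NI}. Let $\lmin$ and $\lmax$ bound the spectrum of $F$, put $\lambda^*=\lmax/\lmin$, and let $h$ be the value at zero of the extended Stieltjes transform of \cite{NI}.

\begin{theorem}[informal statement of Theorems \ref{thm:variance} and \ref{thm:main}]
Under the hypotheses of \cite{NI}, with parameters of norm at most $r$, almost surely
\[
\limsup_{n\to\infty}\|V\|_F^2\le\lambda^*h,\qquad \limsup_{n\to\infty}\|\hat\theta-\theta^*\|_F^2\le(1+\lambda^*)(h+\lmax r^2).
\]
\end{theorem}

This contains Theorems 2 and 3 of \cite{NI}, whose leading constant is $2(1+\sqrt{\lambda^*})^2$. Two of their hypotheses are not needed: the Lipschitz condition on third derivatives, and the nearly conditional independence condition (their Assumption 4), which they support by simulation.

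\subsection{Technical Point}
Let $J_1,\dots,J_n$ be the scores, $\bar J$ their mean, and $\hat F$ the empirical Fisher information matrix. Up to sign, the principal part of $V$ is $v(\tau)$, where $v(t)=(\hat F+tI)^{-1}\bar J$. In \cite{NI}, $\|v(\tau)\|_F^2$ is expanded as a double sum over observations. The off-diagonal part is assumed to vanish, and the diagonal part is bounded through the limiting spectral law of Pajor and Pastur \cite{PP}.

We do not expand. The vector $v=v(t)$ is the ridge regression coefficient of the constant $1$ on the scores, so its residuals $e_i=1-J_i^\top v$ satisfy
\[
t\|v\|^2=\frac1n\sum_{i=1}^n(e_i-e_i^2).
\]
Each $e_i$ is a leave-one-out residual divided by a nearly deterministic number $1+m$. Because scores are centered with covariance $F$, the leave-one-out residual has mean $1$ and second moment close to $1+\Ep\|v\|_F^2$. Nonnegativity of the display therefore gives $\Ep\|v\|_F^2\le m+o(1)$. A second identity, for the sum of the leverages, compares $m$ with $h$. No limiting spectrum has to be identified.

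The ingredients have precedents. Regressing ones on the scores is the outer-product-of-the-gradient regression of econometrics \cite{DM}. El Karoui \cite{EK} reduces a high-dimensional regression to two scalar equations by leaving out observations. The link between training and test error that we use is the one behind generalized cross-validation; see \cite{PWRT}. The leverage identity and the martingale argument are standard in random matrix theory \cite{BS,Y}. The decomposition and the use of the matrix Bernstein inequality are taken from \cite{NI}. Our contribution is to show that these elementary steps suffice for the whole theorem.

\subsection{Notation}
We write $\|b\|$ for the Euclidean norm of a vector, $\|b\|_F^2=b^\top Fb$, and $\|A\|_{op}$ for the operator norm. The order $\preceq$ is the positive semidefinite order, and $\|X\|_{L^k}=(\Ep|X|^k)^{1/k}$. Limits are taken as $n\to\infty$ along deterministic sequences $p=p_n$ and $\tau=\tau_n$. Samples for different $n$ may be dependent in any way. Constants $C$ do not depend on $n$.

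\section{Problem Setting and Basic Decomposition}

\subsection{Problem Setting: Scores and Fisher Information}
Define $J_i=\partial_\theta\log f_{\theta^*}(z_i)$ and $w(z)=\partial_\theta\partial_\theta^\top f_{\theta^*}(z)/f_{\theta^*}(z)$, and set
\[
F=\Ep[J_1J_1^\top],\qquad \bar J=\frac1n\sum_{i=1}^nJ_i,\qquad \hat F=\frac1n\sum_{i=1}^nJ_iJ_i^\top,\qquad W=\frac1n\sum_{i=1}^nw(z_i).
\]
Then $\partial_\theta M_n(\theta^*)=-\bar J$ and $\partial_\theta\partial_\theta^\top M_n(\theta^*)=\hat F-W$. We keep the standing conventions of \cite{NI}: the model is thrice differentiable in $\theta$, the usual identities $\Ep J_1=0$ and $\Ep w(z_1)=0$ hold, $\hat\theta$ is a stationary point of the objective, and Taylor's formula applies with intermediate points in $\Theta$.

\subsection{Bias-Variance Decomposition}
Expanding the stationarity equation at $\theta^*$ gives
\[
0=-\bar J+(\hat F-W+\tau I)(\hat\theta-\theta^*)+R+\tau\theta^*,
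\]
where the Lagrange form of the remainder $R$ shows that
\begin{align}
|R_j|\le\beta_j\|\hat\theta-\theta^*\|^2,\qquad \beta_j:=\sup_z\sup_{\theta\in\Theta}\|\partial_{\theta_j}\partial_\theta\partial_\theta^\top\log f_\theta(z)\|_{op}. \label{eq:R}
\end{align}
Thus $\theta^*-\hat\theta=V+B$, with
\begin{align}
V=(\hat F-W+\tau I)^{-1}(R-\bar J),\qquad B=\tau(\hat F-W+\tau I)^{-1}\theta^*. \label{eq:VB}
\end{align}
These are the terms $V_{n,p}(\hat\theta)$ and $B_{n,p}(\hat\theta)$ of \cite{NI}. By Lemma \ref{lem:residual} below, the inverse exists almost surely for all large $n$.

\section{Assumption and Main Result}

\subsection{Assumption}
The first assumption is a part of Assumption 1 of \cite{NI}.

\begin{assumption}[Basic]\label{asmp:basic}
There are positive constants $\lmin,\lmax,r,\lambda_+$ such that:
\begin{enumerate}
\item[(i)] $J_1$ has a log-concave density;
\item[(ii)] $\lmin I\preceq F\preceq\lmax I$;
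\item[(iii)] $\|\theta^*\|\le r$ and $\|\hat\theta\|\le r$;
\item[(iv)] almost surely, for all large $n$, every nonzero eigenvalue of $\hat F$ is at least $\lambda_+$.
\end{enumerate}
\end{assumption}

\begin{remark}[The radius $r$]
In \cite{NI}, condition (iii) is worded as holding with probability tending to one. However, $r$ is described there as the radius of the parameter space, and the proof takes $\Theta$ inside the ball of radius $r$. We follow that convention. Without it, our proof gives the same almost sure bounds for the errors multiplied by the indicator of $\{\|\hat\theta\|\le r\}$.
\end{remark}

Put $\nu^2=\|\Ep[w(z_1)^2]\|_{op}$, and let $\kappa$ be the essential supremum of $\|w(z_1)\|_{op}$. The second assumption is the condition $\tau^2\succ s_p$ of \cite{NI}, with the Lipschitz constants deleted from $s_p$.

\begin{assumption}[Small residuals]\label{asmp:residual}
We have $\tau\to\tb\in[0,\infty)$ and
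\[
\max\Biggl\{\frac{\nu^2\log p}{p},\ \frac{(\kappa\log p)^2}{p^2},\ \sum_{j=1}^p\beta_j^2\Biggr\}=o(\tau^2).
\]
\end{assumption}

\subsection{Main Statement}
As in \cite{NI}, let $\xi$ be the limiting spectral distribution of $F^{-1}$. For $a<0$, the extended Stieltjes transform $h(a)=h_{\gamma,\tb}(a)$ is the positive solution of
\begin{align}
h(a)=\int\Bigl(\frac{\tb\lambda}{\gamma}-a+\frac{1}{\gamma(1+h(a))}\Bigr)^{-1}d\xi(\lambda). \label{eq:stieltjes}
\end{align}
If $\tb>0$, we set $h=\lim_{a\uparrow0}h(a)$. If $\tb=0$, we use the value that \cite{NI} assigns to this limit, namely the double descent curve
\begin{align}
h=\frac{\gamma}{1-\gamma}\quad(\gamma<1),\qquad h=\frac1{\gamma-1}\quad(\gamma>1), \label{eq:dd}
\end{align}
with $h=\infty$ at $\gamma=1$. Appendix \ref{sec:stieltjes} shows that \eqref{eq:dd} never exceeds the literal limit, so our bounds cover both readings.

\begin{theorem}[Asymptotic Variance]\label{thm:variance}
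Under Assumptions \ref{asmp:basic} and \ref{asmp:residual}, almost surely
\[
\limsup_{n\to\infty}\|V\|_F^2\le\lambda^*h.
\]
\end{theorem}

\begin{theorem}[Asymptotic Estimation Risk]\label{thm:main}
Let $r_*=\limsup_n\|\theta^*\|\le r$. Under Assumptions \ref{asmp:basic} and \ref{asmp:residual}, almost surely
\[
\limsup_{n\to\infty}\|\hat\theta-\theta^*\|_F^2\le(1+\lambda^*)(h+\lmax r_*^2).
\]
\end{theorem}

The bounds in Theorems 2 and 3 of \cite{NI} are
\[
2(1+\sqrt{\lambda^*})^2C_{\gamma,\tb}\,h\qquad\text{and}\qquad2(1+\sqrt{\lambda^*})^2(C_{\gamma,\tb}\,h+\lmax r^2),
\]
with $C_{\gamma,\tb}\in\{1,\lambda^*\}$. Both follow, because $C_{\gamma,\tb}\ge1$ and $1+\lambda^*\le(1+\sqrt{\lambda^*})^2$.

\subsection{Proof Outline of Theorems \ref{thm:variance} and \ref{thm:main}}
The full proof is in Appendix \ref{sec:proof}. Lemma \ref{lem:residual} shows that $W$ and $R$ are $o(\tau)$, so that $V=-v(\tau)+o(1)$. Lemma \ref{lem:principal} bounds $v(t)$ for a fixed $t>0$. We then take $t=\tb$ if $\tb>0$, and let $t\downarrow0$ otherwise.

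\section{Discussion}

\subsection{Comparison of the Proofs}
The table lists what each argument uses.

\begin{center}\small
\begin{tabular}{@{}p{0.2\textwidth}p{0.41\textwidth}p{0.31\textwidth}@{}}
\toprule
Term & Proof in \cite{NI} & Present proof\\
\midrule
Principal term & Limiting spectral law of \cite{PP}, with separate trace estimates in three regimes & Two scalar identities, common to all regimes\\[2pt]
Cross terms & Assumed to vanish & Do not arise\\[2pt]
Taylor residual & Talagrand's inequality, Rademacher complexity, covering numbers & Sum of the squares of \eqref{eq:R}\\[2pt]
Fisher residual & Matrix Bernstein inequality & The same\\
\bottomrule
\end{tabular}
\end{center}

Both proofs need quadratic forms of a log-concave vector to concentrate. In \cite{NI} this enters through \cite{PP}. We need it only without a rate, and we prove that version in Appendix \ref{sec:shell}. Also, the argument of \cite{NI} controls the principal term in probability, whereas ours gives the almost sure statement directly.

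\subsection{Interpretation of Results}
The substance of the result lies in the variance bound. Condition (iii) alone gives $\|\hat\theta-\theta^*\|_F^2\le4\lmax r^2$, which already implies the risk bound as stated in \cite{NI}. Theorem \ref{thm:main} does not follow in this way, since it involves the norm of the true parameter in place of the radius of $\Theta$.

\section{Conclusion}
The risk bounds of \cite{NI} reduce to an elementary calculation for the ridge regression of a constant on the scores. We have taken the remaining hypotheses as given and have not re-examined which models satisfy them. Weakening Assumption \ref{asmp:residual}, so that the Hessian need not be close to $\hat F$ in operator norm, is a natural next question.

\appendix

\section{Calculation on the Extended Stieltjes Transform}\label{sec:stieltjes}
Dividing \eqref{eq:stieltjes} by $x=h(a)$ gives
\[
1=\int\frac{\gamma\,d\xi(\lambda)}{(\tb\lambda+\gamma|a|)x+x/(1+x)}.
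\]
The right side decreases from $\infty$ to $0$ in $x$, and it decreases in $|a|$. Hence the positive solution is unique and increases as $a\uparrow0$. The measure $\xi$ is supported in $[1/\lmax,1/\lmin]$.

If $\tb>0$, then $h(a)\le\gamma\lmax/\tb$. Using $\lambda\le1/\lmin$ and letting $a\uparrow0$, we get the only property of $h$ that we need in this case:
\begin{align}
\frac{\tb h}{\lmin}+\frac{h}{1+h}\ge\gamma. \label{eq:h}
\end{align}

If $\tb=0$, the equation reads $\gamma|a|x+x/(1+x)=\gamma$. Its solution tends to $\gamma/(1-\gamma)$ for $\gamma<1$ and to $\infty$ for $\gamma\ge1$. For $\gamma>1$, the finite value in \eqref{eq:dd} is what remains after the pole $(\gamma-1)/(\gamma|a|)$ is subtracted.

\section{Proof of Main Results}\label{sec:proof}
We use two textbook inequalities.
\begin{itemize}
\item \textit{Matrix Bernstein} \cite[Theorem 6.1.1]{T}. If $W$ is the mean of $n$ i.i.d.\ centered symmetric $p\times p$ matrices $w_i$ with $\|w_i\|_{op}\le\kappa$ and $\|\Ep w_i^2\|_{op}=\nu^2$, then for $x>0$,
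\[
\Pp(\|W\|_{op}\ge x)\le2p\exp\Bigl(-\frac{nx^2/2}{\nu^2+\kappa x/3}\Bigr).
\]
\item \textit{Burkholder} \cite{Bu}. Martingale differences $d_i$ satisfy $\Ep(\sum_id_i)^4\le C\,\Ep(\sum_id_i^2)^2$.
\end{itemize}
Log-concavity enters only through the following known facts; see Appendix \ref{sec:shell}.

\begin{lemma}\label{lem:lc}
Under Assumption \ref{asmp:basic}(i) and (ii),
\[
\textup{(a)}\ \ \|b^\top J_1\|_{L^8}\le C\|b\|\ \text{ for all }b\in\R^p,\qquad
\textup{(b)}\ \ \sup_{0\preceq A\preceq I}\Var(J_1^\top AJ_1/n)\to0.
\]
\end{lemma}

\subsection{Bound Individual Terms}

\begin{lemma}[Residuals]\label{lem:residual}
Under Assumptions \ref{asmp:basic}(iii) and \ref{asmp:residual}, almost surely $\|R\|=o(\tau)$ and $\|W\|_{op}=o(\tau)$.
\end{lemma}
\begin{proof}
By \eqref{eq:R}, $\|R\|^2\le16r^4\sum_j\beta_j^2=o(\tau^2)$. Next, take $x=\varepsilon\tau$ in Bernstein's inequality, with $\varepsilon>0$ fixed. Since $\nu^2+\kappa\tau=o(n\tau^2/\log n)$, the bound is summable in $n$, and the Borel--Cantelli lemma applies.
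\end{proof}

\begin{lemma}[Principal term]\label{lem:principal}
Suppose Assumption \ref{asmp:basic}(i) and (ii) hold. Fix $t>0$ and let $v=v(t)=(\hat F+tI)^{-1}\bar J$. Then $\|v\|^2\le1/(4t)$, and there is a number $m>0$ such that
\begin{gather}
\frac{tm}{\lmax}\le\gamma-\frac{m}{1+m}\le\frac{tm}{\lmin}, \label{eq:m}\\
\limsup_{n\to\infty}\|v\|_F^2\le\min\Bigl\{m,\frac{\lmax}{tm}\Bigr\}\quad\text{almost surely}. \label{eq:v}
\end{gather}
\end{lemma}

\begin{proof}
\textbf{Step (i). Two identities.}
Let $Q=(\hat F+tI)^{-1}$. Let $Q_i$ and $v_i$ be $Q$ and $v$ computed with $J_i$ replaced by $0$; they are independent of $J_i$, and $0\preceq Q_i\preceq I/t$. Put
\[
e_i=1-J_i^\top v,\qquad y_i=1-J_i^\top v_i,\qquad q_i=J_i^\top Q_iJ_i/n.
\]
We have
\begin{align}
Q_i-Q=\frac{Q_iJ_iJ_i^\top Q_i}{n(1+q_i)},\qquad v-v_i=\frac{e_i}{n}Q_iJ_i,\qquad e_i=\frac{y_i}{1+q_i}. \label{eq:loo}
\end{align}
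The first formula is Sherman--Morrison. The second is checked by multiplying by $Q_i^{-1}$, and the third follows by multiplying the second by $J_i^\top$.

The equation $(\hat F+tI)v=\bar J$ says that $tv=n^{-1}\sum_ie_iJ_i$; take its inner product with $v$. Also take the trace of $tQ=I-\hat FQ$, using $J_i^\top QJ_i/n=q_i/(1+q_i)$. The results are
\begin{align}
t\|v\|^2=\frac1n\sum_{i=1}^n(e_i-e_i^2),\qquad \frac tn\tr Q=\frac pn-\frac1n\sum_{i=1}^n\frac{q_i}{1+q_i}. \label{eq:two}
\end{align}
The first identity gives $\|v\|^2\le1/(4t)$. It holds for arbitrary vectors $J_1,\dots,J_n$, so also $\|v_i\|^2\le1/(4t)$.

\textbf{Step (ii). Concentration.}
Since $\|Q_iJ_i\|_F^2\le nq_i\lmax/t$, the formulas \eqref{eq:loo} give
\[
|\tr FQ-\tr FQ_i|\le\frac{\lmax}{t},\qquad
\bigl|\|v\|_F^2-\|v_i\|_F^2\bigr|\le\frac1n\Bigl(2|y_i|\,|J_i^\top Q_iFv_i|+\frac{\lmax}{t}y_i^2\Bigr).
\]
The vectors $v_i$ and $Q_iFv_i$ are bounded and independent of $J_i$. By Lemma \ref{lem:lc}(a), $y_i$ and $J_i^\top Q_iFv_i$ are therefore bounded in $L^8$. So if $Z$ is either $n^{-1}\tr FQ$ or $\|v\|_F^2$, and $Z_i$ is its leave-one-out version, then $\|Z-Z_i\|_{L^4}\le C/n$.

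Let $\Ep_i$ denote conditional expectation given $J_1,\dots,J_i$. The martingale differences $(\Ep_i-\Ep_{i-1})Z=(\Ep_i-\Ep_{i-1})(Z-Z_i)$ have $L^4$ norm at most $2C/n$. Burkholder's inequality gives $\Ep(Z-\Ep Z)^4=O(n^{-2})$, and hence $Z-\Ep Z\to0$ almost surely. In particular, $\limsup\|v\|_F^2$ almost surely equals $N:=\limsup\Ep\|v\|_F^2$.

\textbf{Step (iii). Expectations.}
Pass to a subsequence along which $\Ep\|v\|_F^2\to N$ and the bounded sequence $n^{-1}\Ep\tr FQ$ has a limit $m$. Given $Q_1$, the variable $q_1$ has mean $n^{-1}\tr FQ_1$, which tends to $m$ by Step (ii). Its conditional variance tends to zero uniformly, by Lemma \ref{lem:lc}(b). Thus $q_1\to m$ in probability. Since $q_1\ge0$ and $y_1$ is bounded in $L^8$, it follows that $e_1-y_1/(1+m)\to0$ in $L^2$. By independence of $J_1$ and $v_1$,
\[
\Ep y_1=1,\qquad\Ep y_1^2=1+\Ep\|v_1\|_F^2\to1+N.
\]
Taking expectations in \eqref{eq:two}, whose summands are identically distributed, yields
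\begin{align}
t\,\Ep\|v\|^2\to\frac1{1+m}-\frac{1+N}{(1+m)^2}=\frac{m-N}{(1+m)^2},\qquad
\frac tn\Ep\tr Q\to\gamma-\frac m{1+m}. \label{eq:limits}
\end{align}
As $\lmin\tr Q\le\tr FQ\le\lmax\tr Q$, the second limit gives \eqref{eq:m}, which forces $m>0$. As $\|v\|_F^2\le\lmax\|v\|^2$, the first gives
\[
0\le\frac{tN}{\lmax}\le\frac{m-N}{(1+m)^2}\le\frac1m.
\]
Hence $N\le m$ and $N\le\lmax/(tm)$, which is \eqref{eq:v}.
\end{proof}

\subsection{Combine the Results}

\begin{proof}[Proof of Theorem \ref{thm:variance}]
Fix $t>0$. The estimates below hold almost surely for all large $n$. The vector $v(t)$ lies in the span of the $J_i$, which is the range of $\hat F$, and
\[
v(\tau)-v(t)=(t-\tau)(\hat F+\tau I)^{-1}v(t).
\]
Assumption \ref{asmp:basic}(iv) gives $\|v(\tau)-v(t)\|\le|t-\tau|/(2\lambda_+\sqrt t)$. In particular, $v(\tau)$ is bounded. By \eqref{eq:VB}, $(\hat F-W+\tau I)(V+v(\tau))=R-Wv(\tau)$, so Lemma \ref{lem:residual} gives
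\[
\|V+v(\tau)\|\le\frac{\|R\|+\|W\|_{op}\|v(\tau)\|}{\tau-\|W\|_{op}}\to0.
\]
Consequently,
\begin{align}
\limsup\|V\|_F\le\limsup\|v(t)\|_F+\frac{\lmax^{1/2}|t-\tb|}{2\lambda_+\sqrt t}. \label{eq:transfer}
\end{align}
It remains to read off the bound from \eqref{eq:m} and \eqref{eq:v}.

Suppose $\tb>0$, and take $t=\tb$. Then $m\le\lambda^*h$, for otherwise \eqref{eq:m} and \eqref{eq:h} would give
\[
\gamma\ge\frac{tm}{\lmax}+\frac m{1+m}>\frac{th}{\lmin}+\frac h{1+h}\ge\gamma.
\]
The last term of \eqref{eq:transfer} is zero, so the theorem follows.

Suppose $\tb=0$. If $\gamma=1$, there is nothing to prove. If $\gamma<1$, the left inequality in \eqref{eq:m} gives $m\le\gamma/(1-\gamma)=h$. If $\gamma>1$, the right inequality gives $tm\ge\lmin(\gamma-1)$, that is, $\lmax/(tm)\le\lambda^*h$. In both cases $\limsup\|v(t)\|_F^2\le\lambda^*h$ for each $t>0$. Let $t\downarrow0$ along a sequence in \eqref{eq:transfer}.
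\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:VB} and Lemma \ref{lem:residual}, $\|B\|\le\tau\|\theta^*\|/(\tau-\|W\|_{op})\le r_*+o(1)$. Theorem \ref{thm:variance} and the Cauchy--Schwarz inequality give
\[
\limsup\|V+B\|_F^2\le\bigl(\sqrt{\lambda^*h}+\lmax^{1/2}r_*\bigr)^2\le(1+\lambda^*)(h+\lmax r_*^2).\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:lc}}\label{sec:shell}
We use three classical properties of log-concave laws \cite{Bo1,Bo2}. They are preserved by linear maps and by weak limits. Those with nonsingular covariance have log-concave densities, which are bounded and decay exponentially. On the line they satisfy $\|X\|_{L^8}\le C\|X\|_{L^2}$ with an absolute constant. Part (a) is immediate from the first and third properties.

Part (b) is a qualitative form of Klartag's thin-shell theorem \cite{K}, and a reader who accepts that theorem can skip the rest. We include a proof to show that the version we need is elementary. It is a compactness form of the strategy of Klartag \cite{K} and Fresen \cite{Fr}, using the second-moment calculation for random projections from \cite{DF,DZ}.

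\begin{proof}[Proof of \textup{(b)}]
Suppose (b) fails. Then there are $0\preceq A_n\preceq I$ such that, for $Y=A_n^{1/2}J_1/\sqrt n$, the variance of $\|Y\|^2$ stays away from zero along a subsequence. By (a), applied to each coordinate, $\|Y\|^2$ is bounded in $L^4$. Along a further subsequence, $\|Y\|$ therefore converges in law to a nonconstant $\rho\ge0$ with $\Ep\rho^2<\infty$. For an independent copy $Y'$ we have $\Ep(Y^\top Y')^2\le p\lmax^2/n^2\to0$.

Fix $k\ge2$, and let $g$ be a standard Gaussian vector in $\R^k$ independent of $\rho$. We first show that $\rho g$ is log-concave. Its characteristic function is $\phi(s)=\Ep e^{-\|s\|^2\rho^2/2}$. Let $G$ be a $k\times p$ standard Gaussian matrix independent of $Y$, and put $\phi_G(s)=\Ep[e^{\mathrm is^\top GY}\mid G]$. Then
\[
\Ep\phi_G(s)=\Ep e^{-\|s\|^2\|Y\|^2/2}\to\phi(s),\qquad
\Ep|\phi_G(s)|^2=\Ep e^{-\|s\|^2\|Y-Y'\|^2/2}\to\phi(s)^2.
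\]
So $D(G)=\int|\phi_G(s)-\phi(s)|^2e^{-\|s\|^2}ds$ has mean tending to zero, while $\Ep\|GY\|^2=k\Ep\|Y\|^2$ is bounded. By Markov's inequality there are deterministic $G_n$ with $D(G_n)\to0$ and $\Ep\|G_nY\|^2$ bounded. The log-concave vectors $G_nY$ are then tight, and each weak limit has characteristic function $\phi$. This proves the claim.

The covariance of $\rho g$ is nonsingular, so it has a log-concave density. This density is a mixture of spherical Gaussian densities, and thus equals $e^{-\ell(\|x\|)}$ with $\ell$ smooth and convex on $(0,\infty)$. The radius $T=\rho\|g\|$ has density proportional to $u^{k-1}e^{-\ell(u)}$. Integration by parts gives $\Ep[T\ell'(T)]=k$ and $\Ep[T^2\ell'(T)]=(k+1)\Ep T$. With $b=\Ep T^2/\Ep T$, monotonicity of $\ell'$ yields
\[
0\le\Ep\bigl[T(T-b)(\ell'(T)-\ell'(b))\bigr]=(k+1)\Ep T-kb.
\]
Hence $\Ep\rho^2/(\Ep\rho)^2\le\Ep T^2/(\Ep T)^2\le1+1/k$. Since $k$ is arbitrary, $\rho$ is constant, a contradiction.
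\end{proof}

\end{document}
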